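\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\DD}{\mathbb D}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\calU}{\mathcal U}
\newcommand{\calF}{\mathcal F}
\newcommand{\calM}{\mathcal M}
\newcommand{\calH}{\mathcal H}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\NCE}{\mathrm{NCE}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Flexibility and rigidity in the signal to noise ratio]{Flexibility and rigidity of conditional expectations with respect to the signal to noise ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} {\small Let $W$ be a real Brownian motion on $[0,1]$ and let $U_\la=W+\la u$, where $u$ is an adapted signal of finite energy which does not depend on $\la$. When $u$ is a functional of $W$ alone, we prove that the possible curves of the causal estimation error, and also those of the non-causal error, are exactly the non-negative upper semicontinuous functions of $\la$ which vanish at zero and at infinity. For such signals with bounded drift, the possible sets of $\la$ at which the associated functional SDE has a strong solution are exactly the $G_\delta$ sets containing zero. Each of these sets is obtained with a drift which is H\"older continuous of every order less than one. When the signal also carries an independent message, every bounded, strictly positive, lower semicontinuous function on a compact subset of $\R\setminus\{0\}$ is a curve of mutual information. One Sobolev derivative removes this freedom: if the drift is bounded and the Sobolev derivative of $u$ is square integrable, then all conditional expectations given the observation are $L^2$-continuous in $\la$, and the errors and the mutual information have the local modulus of continuity $o(1/\log(1/h))$. We show that this modulus is optimal for the mutual information.}

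\tableofcontents

\section{\bf Introduction}

When a signal is observed in an independent Gaussian noise, the quality of its estimation depends in a very regular way on the signal to noise ratio. The mean square error decreases, and it is twice the derivative of the mutual information (cf.\ \cite{GSV,Z}). For a scalar signal it is infinitely differentiable at positive ratios \cite{GWSV}. Much less is known when the signal depends on the past of the noise. Consider
$$
U_\la(t)=W_t+\la\int_0^t\dot u_s(W,m)\,ds,\qquad t\in[0,1],
$$
where $\dot u$ is adapted and $m$ is a message independent of the Brownian motion $W$. \"Ust\"unel \cite{U11} asked how the conditional expectations given $U_\la$ vary with $\la$. He proved continuity and differentiability results, also for families which are not linear in $\la$. His hypotheses are that $u$ has a Sobolev derivative $\nabla u$ and that certain divergences built from the resolvent $(I_H+\la\nabla u)^{-1}$ are integrable. He deduced formulae for the derivatives of the entropy and of the mutual information. Related formulae for regular channels with output feedback are in \cite{HS}.

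One motivation in \cite{U11} is the problem of strong solutions. Without a message, inverting $U_\la$ amounts to solving
\begin{equation}\label{sde}
dV_t=-\la\,\dot u_t(V)\,dt+dW_t,\qquad V_0=0,
\end{equation}
and Tsirelson \cite{T} showed that a bounded drift need not give a strong solution. Theorem 9 of \cite{U11} passes from strong solvability for all $\la<1$ to strong solvability at $\la=1$, again under a condition on the resolvent. This raises two questions. What constraints link the different values of $\la$ for a general signal? What does Sobolev regularity give by itself?

In this paper we answer the first question for the estimation errors and for strong solvability by exact characterizations, which to our knowledge are the first of their kind. For signals without message, every non-negative upper semicontinuous function vanishing at $0$ and at infinity is the error curve of a bounded drift, and there are no other error curves. Every $G_\delta$ set containing $0$ is the set of strong solvability of (\ref{sde}) for a bounded drift, and bounded drifts give no other sets. For instance, (\ref{sde}) can have a strong solution precisely when $\la$ is zero or irrational. We stress that one signal, chosen without knowledge of $\la$, produces the whole curve. For inputs which may depend on the ratio, it was already noted in \cite{GSV} that the derivative of the mutual information can be arbitrary.

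For the second question we prove that a bounded drift with one square integrable Sobolev derivative gives continuous conditional expectations, with no hypothesis on the resolvent. The errors and the mutual information then have a logarithmic modulus of continuity, which is optimal for the latter. One derivative is the threshold, since the drifts which realize the $G_\delta$ sets belong to $\DD_{2,s}(H)$ for all $s<1$.

Our construction uses two known devices. The first is Tsirelson's sequence of time intervals accumulating at the origin (cf.\ \cite{T,Y}). The second is the successive noise cancellation of Gastpar, Lapidoth, Steinberg and Wigger \cite{GLSW}, which they use to separate finitely many receivers sharing the same noise. We use it to replace $\la$, on each of Tsirelson's intervals, by a polynomial in $\la$ of our choice. This produces a random sign which the observer recovers exactly when $\la$ is outside a given compact set, and about which the observer learns almost nothing when $\la$ is inside. The positive result rests on an inequality of Ambrosio, Bru\`e and Trevisan \cite{ABT}, applied in the spirit of the estimates of Crippa and De Lellis \cite{CDL} for flows.

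Section \ref{S-Bas} contains the necessary conditions and the construction. In Section \ref{S-Inv} we characterize the sets of invertibility and the sets of discontinuity of the conditional expectations. In Section \ref{S-Ent} we characterize the error curves and the strictly positive entropy curves. Section \ref{S-Info} treats the mutual information and the Sobolev signals.

\section{\bf Preliminaries and notation}

Let $\mu$ be the Wiener measure on $C_0([0,1],\R)$, $W$ the coordinate process, $(\calF_t)$ its filtration and $H$ the Cameron--Martin space. We write $\nabla$ for the Sobolev derivative, $\DD_{2,s}(H)$ for the $H$-valued Sobolev spaces and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The message $m$ is the coordinate of a standard probability space $(M,\calM,\nu)$, and $\gamma=\mu\otimes\nu$.

A \emph{signal} is a process $u=\int_0^\cdot\dot u_s\,ds$ such that $E|u|_H^2<\infty$ and whose drift $\dot u$ is progressively measurable for $(\calF_t\otimes\calM)$. We call it \emph{bounded} if $\dot u$ is bounded, and \emph{without message} if $M$ is a point. Let $(\calU_\la(t))$ be the completed filtration of $U_\la=W+\la u$. The causal and non-causal errors are
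\begin{align*}
\CE_u(\la)&=\int_0^1E\big|\dot u_t-E[\dot u_t\mid\calU_\la(t)]\big|^2dt,\\
\NCE_u(\la)&=\int_0^1E\big|\dot u_t-E[\dot u_t\mid\calU_\la(1)]\big|^2dt .
\end{align*}
The letter $e$ stands for either of them. We denote by $I_u(\la)$ the mutual information between $m$ and $U_\la$, and by $\theta_u(\la)$ the relative entropy of the law of $U_\la$ with respect to $\mu$. The following facts are known, cf.\ \cite{U08,U09} and \cite[Theorems 1, 2 and 12]{U11}. The last one extends \cite{D,KZZ}.

\begin{theorem}\label{known}
Let $u$ be a bounded signal.
\begin{enumerate}
\item The law of $(U_\la,m)$ is equivalent to $\gamma$, and its relative entropy with respect to $\gamma$ is at most $\frac{\la^2}2E|u|_H^2$.
\item Without message, $\theta_u(\la)=\frac{\la^2}{2}\big(E|u|_H^2-\CE_u(\la)\big)$.
\item Without message, the following are equivalent: $U_\la$ is almost surely invertible with an adapted inverse; (\ref{sde}) has a unique strong solution; $\CE_u(\la)=0$.
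\item $I_u(\la)=\frac{\la^2}2\big(\CE_u(\la)-\int_M\CE_{u(\cdot,m)}(\la)\,d\nu(m)\big)$.
\end{enumerate}
\end{theorem}

In (3) the existence of a strong solution $V$ is enough. Indeed $U_\la\circ V$ is then the identity, so $V\circ U_\la$ is the identity almost surely for the law of $V$, which is equivalent to $\mu$.

Let $d$ be the total variation distance between laws, normalized to be at most $1$. By (1) and Pinsker's inequality, every bounded signal $v$ satisfies
\begin{equation}\label{pinsker}
d\big((W+v,m),(W,m)\big)\le\tfrac12\big(E|v|_H^2\big)^{1/2}.
\end{equation}
The standard normal density $\varphi$ satisfies $\sum_{k\in\Z}\varphi(x+k\eps)\le\eps^{-1}+\varphi(0)$. Hence, for a normal variable $\zeta$ of variance one and $0<\eps\le1$,
\begin{equation}\label{lattice}
P\big(\dist(\zeta,\eps\Z)<D\big)\le4D/\eps .
\end{equation}

Our drifts will be constant on countably many disjoint intervals, called \emph{slots}, and zero elsewhere. The \emph{noise} of a slot $(t,t+\Delta]$ is the standard normal variable $\xi=\Delta^{-1/2}(W_{t+\Delta}-W_t)$. To \emph{send} $x$ on this slot means to put $\dot u=\Delta^{-1/2}x$ there. The normalized increment of $U_\la$ on the slot is then
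$$
y=\xi+\la x .
$$
A signal \emph{lives on} an interval if its drift vanishes outside the interval and depends on $W$ only through the increments inside it. We shall use two consequences of independence.

\smallskip
\noindent{\bf Addition.} If countably many signals live on disjoint intervals and carry independent messages, then $\CE$, $\NCE$ and $I$ are additive over them.

\smallskip
\noindent{\bf Mixing.} Suppose that nothing is sent on a first slot, with noise $\xi$. Put $a=\Phi(\xi)$, where $\Phi$ is the normal distribution function, and then use a signal $u^a$ which lives on a later interval. The uniform variable $a$ is observed, and it is independent of $m$ and of the later noise. Hence $\CE$, $\NCE$ and $I$ are the integrals over $a\in[0,1]$ of the corresponding quantities for $u^a$.

\smallskip
Finally, let $\calH$ be the class of bounded signals such that, for every $s\in(0,1)$,
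$$
|\dot u_t(w,m)-\dot u_t(w',m)|\le C_s\|w-w'\|_\infty^s\qquad\text{for all }t,m,w,w' .
$$
Let $(P_\tau)$ be the Ornstein--Uhlenbeck semigroup. For $u\in\calH$, Mehler's formula gives $\|u-P_\tau u\|_{L^2}=O(\tau^{s/2})$ for every $s<1$. Thus $\int_0^1\|u-P_\tau u\|_{L^2}\,\tau^{-1-s/2}d\tau$ is finite, and $u(\cdot,m)\in\DD_{2,s}(H)$, for every $s<1$.

The letter $C$ denotes universal constants.

\section{\bf Basic results}\label{S-Bas}

We begin with the necessary conditions. The argument is a familiar one, cf.\ \cite{WV} for the semicontinuity of the mean square error. Write $\Pi^t_\la=E[\,\cdot\mid\calU_\la(t)]$ and let $\|\cdot\|$ be the norm of $L^2(\gamma)$.

\begin{proposition}\label{semi}
For every signal, every $F\in L^2(\gamma)$ and every sequence $\la_n\to\la$,
\begin{equation}\label{proj}
\|\Pi^t_{\la_n}F-\Pi^t_\la F\|^2=\|\Pi^t_{\la_n}F\|^2-\|\Pi^t_\la F\|^2+o(1).
\end{equation}
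The functions $\CE_u$ and $\NCE_u$ are upper semicontinuous and tend to $0$ as $|\la|\to\infty$. Without message they vanish at $0$. The function $I_u$ is lower semicontinuous.
\end{proposition}

\begin{proof}
Put $G=\Pi^t_\la F$. For a bounded continuous function $g$ of the path up to time $t$,
$$
\|G-\Pi^t_{\la_n}G\|\le\|G-g(U_{\la_n})\|\to\|G-g(U_\la)\| .
$$
The last quantity can be made arbitrarily small, so $\Pi^t_{\la_n}G\to G$. Expanding the square gives (\ref{proj}). In particular $\la\mapsto\|\Pi_\la^tF\|$ is lower semicontinuous. Taking $F=\dot u_t$ and using Fatou's lemma, we see that both errors are upper semicontinuous.

As $|\la|\to\infty$ we have $U_\la/\la\to u$. For almost every $t$, the variable $\dot u_t$ is the left derivative of $u$ at $t$, hence a function of $u|_{[0,t]}$. The same argument then gives $\Pi^t_\la\dot u_t\to\dot u_t$, and the errors tend to $0$. The assertion at $0$ holds because $U_0=W$. The last assertion follows from the joint lower semicontinuity of relative entropy under weak convergence.
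\end{proof}

For the rest of this section we fix a non-empty compact set $\La\subset\R\setminus\{0\}$ and a compact set $K\subset\La\times[0,1]$. We put
$$
R=\max_{\la\in\La}|\la|,\qquad K_a=\{\la:(\la,a)\in K\}.
$$
The parameter $a$ will serve for mixing. The \emph{norm} of a polynomial is the sum of the absolute values of its coefficients.

\begin{lemma}\label{poly}
There are an integer $k_*$, depending only on $\La$, and polynomials $p_k(\la,a)$, $k\ge k_*$, of degree at most $k^2$ and norm at most $(2k+1)^k$, such that
\begin{enumerate}
\item $p_k(0,a)=0$, and $|p_k-1|\le2^{-k}$ on $K$;
\item at each point of $(\R\times[0,1])\setminus K$ we have $|p_k|\le2^{-k}$ for all large $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Weierstrass theorem there are polynomials $r_i$, $i\ge0$, vanishing on $\{\la=0\}$, with the following properties. The polynomial $r_0$ depends only on $\La$, and $|r_0-1|\le1/20$ on $\La\times[0,1]$. For $i\ge1$ we have $|r_i-1|\le1/20$ on $K$, and $|r_i|\le1/20$ at the points of $[-i,i]\times[0,1]$ whose distance to $K$ is at least $1/i$.

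We improve the accuracy with the usual majority polynomial
$$
Q_k(x)=\sum_{j\ge k/2}\binom kjx^j(1-x)^{k-j}.
$$
For $|x|\le1/20$ we have $|Q_k(x)|\le2^k|x(1-x)|^{k/2}\le2^{-k}$. In the same way $|1-Q_k(x)|\le2^{-k}$ for $|1-x|\le1/20$. Let $k_*$ exceed the degree and the norm of $r_0$. Let $i(k)$ be the largest $i\le k$ for which the degree and the norm of $r_i$ are at most $k$. Then $i(k)\to\infty$, and $p_k=Q_k\circ r_{i(k)}$ has the required properties.
\end{proof}

We now define the basic signal, starting at time $0$; it can be translated to any other starting time. Fix $a\in[0,1]$ and $k_0\ge k_*$. For $k\ge k_0$, \emph{level} $k$ is the interval $(2^{-k-1},2^{-k}]$. Divide it into $n=k^2$ slots of equal length $\Delta_k$, with noises $\xi_{k,1},\dots,\xi_{k,n}$ in chronological order. Put
$$
\xi_{k,0}=0,\qquad\eps_k=\exp(-k^4),\qquad\eta_k=8^{-k},\qquad\chi_k(x)=(-k)\vee(x\wedge k).
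$$
Define $\psi_k$ by $\psi_k(x)=1\wedge\big(2^k\dist(x,2\Z)\big)$ on $[0,2]$ and $\psi_k(x+2)=-\psi_k(x)$. Write $p_k(\la,a)=\sum_{r=1}^nc_{k,r}(a)\la^r$ and set
$$
b_k=\psi_k(\xi_{k,n}/\eps_k),\qquad\alpha_{k,j}=\eps_k\,\eta_k^{\,j-n}\,c_{k,n-j+1}(a).
$$
On slot $j$ of level $k$ we send
\begin{equation}\label{send}
x_{k,j}=\alpha_{k,j}\,b_{k+1}-\eta_k\,\chi_k(\xi_{k,j-1}).
\end{equation}
This is an explicit function of the noise of earlier slots. We call the resulting signal a \emph{lock}.

Put $\beta_k=\exp(-k^4+3k^3)$. We increase $k_*$, still depending only on $\La$, so that for all $k\ge k_*$
\begin{equation}\label{large}
\begin{gathered}
|\alpha_{k,j}|,\ |\partial_a\alpha_{k,j}|\le\beta_k,\qquad R\eta_k\le\tfrac12,\qquad4R\beta_k\le4^{-k},\qquad2\Delta_k^{-1/2}\le2^k,\\
\beta_k+k\eta_k\le4^{-k},\qquad\sum_{l\ge k}4l^2\beta_l^2\le\exp(-2k^4+7k^3).
\end{gathered}
\end{equation}
In particular the drift of the lock is bounded by $2^{-k_0}$. Let $Y_k$ be the restriction of $U_\la$ to $[0,2^{-k}]$.

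\begin{proposition}\label{lock}
\begin{enumerate}
\item If $\la\in\R\setminus K_a$, then the drift of the lock is adapted to $(\calU_\la(t))$, and $b_{k_0}$ is almost surely a function of $Y_{k_0}$.
\item If $\la\in K_a$ and $\sigma$ is an independent fair sign, then for all $k\ge k_0$
$$
d\big((Y_k,b_k),(Y_k,-b_k)\big)\le C2^{-k},\qquad d\big((Y_k,b_k),(Y_k,\sigma)\big)\le C2^{-k}.
$$
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the event
$$
\Omega_k=\Big\{\max_j|\xi_{k,j}|\le k-1,\quad\dist(\xi_{k,n}/\eps_k,2\Z)\ge3\cdot2^{-k}\Big\}.
$$
By (\ref{lattice}) and the Gaussian tail bound, $P(\Omega_k^c)\le C2^{-k}$. On $\Omega_k$ we have $b_k=\pm1$ and
$$
y_{k,j}=\xi_{k,j}-\la\eta_k\xi_{k,j-1}+\la\alpha_{k,j}b_{k+1}.
$$
Therefore the following sum telescopes on $\Omega_k$:
\begin{equation}\label{tele}
S_k:=\sum_{j=1}^n(\la\eta_k)^{n-j}y_{k,j}=\xi_{k,n}+\eps_k\,p_k(\la,a)\,b_{k+1}.
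\end{equation}

(1) For large $k$ we have $|p_k(\la,a)|\le2^{-k}$, and then $b_k=\psi_k(S_k/\eps_k)$ on $\Omega_k$. By the Borel--Cantelli lemma this equality holds almost surely for all large $k$. Given $b_k$, the relations (\ref{send}) and $\xi=y-\la x$ determine, slot after slot, all later inputs and noises from the observations. Start this recursion with $\psi_k(S_k/\eps_k)$ in place of $b_k$ and let $k\to\infty$. Each $x_{l,j}$ is then an almost sure limit of functions of the observations preceding its slot, and $b_{k_0}$ is an almost sure limit of functions of $Y_{k_0}$.

(2) We construct a small adapted shift which, with high probability, changes the sign of every $b_l$, $l\ge k$, and leaves $Y_k$ unchanged. For $l\ge k$ define numbers
$$
v_{l,0}=0,\qquad v_{l,j}=\la\eta_lv_{l,j-1}+2\la\alpha_{l,j}.
$$
By (\ref{large}), $|v_{l,j}|\le4R\beta_l\le4^{-l}$. As in (\ref{tele}), $v_{l,l^2}=2\eps_lp_l(\la,a)$. Let $v$ be the bounded signal which sends $v_{l,j}b_{l+1}$ on slot $j$ of each level $l\ge k$. Put $W'=W+v$, and mark with a prime the quantities computed from $W'$. By (\ref{pinsker}), $d(W',W)\le C2^{-k}$.

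Work on $\bigcap_{l\ge k}\Omega_l$, whose probability is at least $1-C2^{-k}$. For $l\ge k$ we have $b_{l+1}=\pm1$ and $|p_l(\la,a)-1|\le2^{-l}$. Thus $\xi'_{l,l^2}/\eps_l$ is within $2\cdot2^{-l}$ of $\xi_{l,l^2}/\eps_l\pm2$, which gives $b'_l=-b_l$. Moreover $|\xi'_{l,j}|\le l$, so no truncation occurs in (\ref{send}), and
$$
y'_{l,j}-y_{l,j}=b_{l+1}\big(v_{l,j}-\la\eta_lv_{l,j-1}-2\la\alpha_{l,j}\big)=0 .
$$
The path $U_\la(W')-U_\la(W)$ is continuous, starts from $0$ and is affine on each slot. Hence $(Y'_k,b'_k)=(Y_k,-b_k)$ on our event, and the first inequality follows.

Consequently the law of $(Y_k,b_k)$ is within $C2^{-k}$ of the law of $(Y_k,\sigma b_k)$. The latter is the law of $(Y_k,\sigma|b_k|)$, and $|b_k|=1$ on $\Omega_k$. This proves the second inequality.
\end{proof}

A \emph{cell} consists of a lock followed by one more slot, of length $T$. On this last slot the drift is $Ab_{k_0}$, where $A>0$ is a constant. In a \emph{cell with message} the drift there is $A\,m\,b_{k_0}$ instead, where $m$ is a fair sign. The continuity assertions below are what will allow us to prescribe curves exactly.

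\begin{theorem}\label{cell}
There is a universal constant $C_0\ge1$ such that, with $\kappa=R^2A^2T+C_02^{-k_0}$, the following holds.
\begin{enumerate}
\item For a cell without message, each of the two errors $e$ vanishes outside $K_a$. Its restriction to $K_a$ is continuous and satisfies
$$
(1-\kappa)A^2T\le e(\la)\le A^2T+\exp(-2k_0^4+7k_0^3).
$$
\item For a cell with message, put $J(\la)=2I(\la)/\la^2$. The restrictions of $J$ to $K_a$ and to $\La\setminus K_a$ are continuous, and
$$
J\le C_02^{-k_0}A^2T\ \text{ on }K_a,\qquad(1-\kappa)A^2T\le J\le A^2T\ \text{ on }\La\setminus K_a .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Put $q=\la^2A^2T$. If a fair sign $\sigma$ is observed through $\sqrt q\,\sigma+\xi$, its mean square error is $1-E\tanh(q+\sqrt q\,\xi)$. This lies in $[1-q,1]$, because $\tanh$ is odd and $1$-Lipschitz. By the relation of \cite{GSV} between the error and the information, the corresponding mutual information $i(q)$ is continuous and $\frac q2(1-q)\le i(q)\le\frac q2$.

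\smallskip
\emph{Outside $K_a$.} By Proposition \ref{lock}(1), the errors of the cell without message vanish. For the cell with message, $b_{k_0}$ is known before the last slot, so $I(\la)=E\,i(qb_{k_0}^2)$. This is continuous in $\la$. It satisfies the stated bounds because $|b_{k_0}|\le1$, with equality on $\Omega_{k_0}$.

\smallskip
\emph{Bounds on $K_a$.} Consider first the cell without message. By Proposition \ref{lock}(2), the error in estimating $b_{k_0}$ from the whole observation differs by at most $C2^{-k_0}$ from the error for an independent fair sign. This gives the lower bound for $\NCE$, hence for $\CE$.

For the upper bound, estimate the drift of the last slot by $0$. On level $k$ use the causal estimates
$$
\tilde\xi_{k,0}=0,\qquad\tilde x_{k,j}=-\eta_k\chi_k(\tilde\xi_{k,j-1}),\qquad\tilde\xi_{k,j}=y_{k,j}-\la\tilde x_{k,j}.
$$
Induction on $j$ and (\ref{large}) give $|\tilde x_{k,j}-x_{k,j}|\le2\beta_k$ and $|\tilde\xi_{k,j}-\xi_{k,j}|\le2R\beta_k$. The lock therefore contributes at most $\sum_{k\ge k_0}4k^2\beta_k^2$ to the error, and (\ref{large}) applies.

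For the cell with message, let $\pi$ and $\check\pi$ be the laws of $(Y_{k_0},b_{k_0})$ and $(Y_{k_0},-b_{k_0})$. Using $(Y_{k_0},b_{k_0})$ and an auxiliary independent uniform variable, choose an event $\Omega$ on which this pair has the distribution $\pi\wedge\check\pi$. Then $P(\Omega^c)\le C2^{-k_0}$. Given $\Omega$, the observation is independent of $m$, by symmetry. Given $\Omega^c$, the variable $Y_{k_0}$ is independent of $m$, and the last slot carries information at most $\frac12\log(1+q)\le q/2$. Since $\Omega$ is independent of $m$, we obtain $I(\la)\le C2^{-k_0}q/2$.

\smallskip
\emph{Continuity on $K_a$.} For $k\ge k_0$ consider the finite model in which the levels $l\ge k$ are deleted and $b_k$ is replaced by an unobserved independent fair sign $\sigma$. Let $e^{(k)}$ be its error and $I^{(k)}$ the information it gives about $m$.

After time $2^{-k}$, the drift of the cell is a function of $b_k$, of $m$ and of the later noise. Thus, for $\la\in K_a$, replacing $b_k$ by $\sigma$ changes the joint law of the message, the observation and the drift after time $2^{-k}$ by at most $C2^{-k}$ in total variation. After the replacement $Y_k$ is independent of the rest and can be discarded. The energy spent before time $2^{-k}$ is at most $2^{-k}$. An error is an infimum over estimators, which may be taken bounded by $1\vee A$. It follows that $e^{(k)}\to e$ uniformly on $K_a$.

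Similarly, the conditional entropy of a binary $m$ given an observation $Y$ is $\inf_gE[-\log g(m\mid Y)]$, the infimum being over probability kernels. Imposing $g\ge\tau$ changes it by at most $-\log(1-2\tau)$. Hence it is uniformly continuous in the joint law for total variation, and $I^{(k)}\to I$ uniformly on $K_a$.

It remains to see that $e^{(k)}$ and $I^{(k)}$ are continuous. In the finite model, put $z=(\sigma,m)$. The recursion $\xi=y-\la x$ expresses the drift as $X_t(\la,z,U_\la)$, where $X$ is bounded, non-anticipative and continuous in $\la$. By Girsanov's theorem, the law of $(U_\la,z)$ has the density
$$
D_\la(w,z)=\exp\Big(\la\int_0^1X_t(\la,z,w)\,dw_t-\frac{\la^2}2\int_0^1X_t(\la,z,w)^2dt\Big)
$$
with respect to the product of $\mu$ and the law of $z$. Both integrals are finite sums. So $D_\la$ is continuous in $\la$ pointwise, and in $L^1$ by Scheff\'e's lemma. This gives the continuity of $I^{(k)}$. It also shows that the functions $\la\mapsto E[D_\la\int|X_t(\la)-g_t|^2dt]$, indexed by the estimators $g$ with $|g|\le1\vee A$, are equicontinuous. Their infimum $e^{(k)}$ is therefore continuous.
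\end{proof}

\begin{lemma}\label{holder}
Let $a$ be constant, or let $a=\Phi(\xi)$, where $\xi$ is the noise of an earlier slot of length at least $2^{-k_0}$. For $0<s<1$, the drift of a lock is $s$-H\"older in $w$ with a constant depending only on $s$. On the last slot of a cell the H\"older constant is at most $2A\,4^{k_0}\exp(sk_0^4)$.
\end{lemma}

\begin{proof}
A function bounded by $B$ and $L$-Lipschitz has $s$-H\"older constant at most $(2B)^{1-s}L^s$. For the uniform norm, $a$ and $\xi_{k,j}$ are $2^k$-Lipschitz, and $b_k$ is $4^k\exp(k^4)$-Lipschitz. This gives the last assertion.

The term $\Delta_k^{-1/2}\eta_k\chi_k(\xi_{k,j-1})$ is bounded by $1$ and $1$-Lipschitz. The term $\Delta_k^{-1/2}\alpha_{k,j}b_{k+1}$ is bounded by $2^k\beta_k$ and has Lipschitz constant at most $2^k\beta_k\big(2^k+4^{k+1}\exp((k+1)^4)\big)$. Its H\"older constant is therefore at most $\exp(-(1-s)k^4+Ck^3)$, which is bounded in $k$.
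\end{proof}

\section{\bf Applications to invertibility and strong solutions}\label{S-Inv}

For a bounded signal without message, let $G_u$ be the set of $\la\in\R$ for which $U_\la$ is almost surely invertible with an adapted inverse. Equation (\ref{sde}) has a unique strong solution for $\la\in G_u$ and no strong solution otherwise. If the drift is uniformly Lipschitz in $w$, Picard iteration gives $G_u=\R$. Just below the Lipschitz class we have the following result.

\begin{theorem}\label{gdelta}
A set $G\subset\R$ equals $G_u$ for some bounded signal without message if and only if it is a $G_\delta$ set containing $0$. The signal can then be chosen in $\calH$, and such that $\NCE_u>0$ outside $G$.
\end{theorem}

\begin{proof}
By Theorem \ref{known}, $G_u=\bigcap_n\{\CE_u<1/n\}$. By Proposition \ref{semi}, these sets are open and contain $0$.

Conversely, if $G=\R$ take $u=0$. Otherwise write $\R\setminus G=\bigcup_{i\ge1}\La_i$, with $\La_i$ compact and non-empty. On the $i$-th of a sequence of disjoint intervals of lengths $2^{-i}$, place a cell without message with
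$$
\La=\La_i,\quad K=\La_i\times[0,1],\quad a=0,\quad T=2^{-i-1},\quad A=\exp(-k_0^4).
$$
Here $k_0>i$ is taken so large that $\kappa<1$. By Theorem \ref{cell}, both errors of this cell are positive on $\La_i$ and zero elsewhere. By addition, both errors of the sum $u$ of the cells vanish exactly on $G$. Lemma \ref{holder} shows that $u\in\calH$.
\end{proof}

\begin{remark}
The choice $G=\R\setminus\{1\}$ shows that the hypotheses of \cite[Theorem 9]{U11} cannot be replaced by $u\in\calH$. In the other direction, no bounded drift has $G_u=\mathbb Q$.
\end{remark}

\begin{corollary}\label{disc}
For a signal without message, let $D_u$ be the set of points at which $\la\mapsto E[F\mid U_\la]$ is discontinuous in $L^2(\mu)$ for some $F\in L^2(\mu)$. The sets $D_u$ are exactly the meagre $F_\sigma$ subsets of $\R\setminus\{0\}$, and each of them is obtained with some $u\in\calH$. In particular $D_u$ can have full Lebesgue measure.
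\end{corollary}

\begin{proof}
By (\ref{proj}), $D_u$ is the union of the discontinuity sets of the lower semicontinuous functions $\|\Pi^1_\la F\|$, where $F$ runs over a countable dense set. Hence it is a meagre $F_\sigma$ set. Where $\Pi^1_\la$ is the identity, these functions are maximal and therefore continuous. In particular $0\notin D_u$.

Given a meagre $F_\sigma$ set $D$ not containing $0$, apply Theorem \ref{gdelta} to the dense set $G=\R\setminus D$. The operator $\Pi^1_\la$ is the identity on $G$. It is not the identity on $D$, since $\NCE_u>0$ there. Thus $D_u=D$.
\end{proof}

\section{\bf Applications to estimation and entropy}\label{S-Ent}

We now show that Proposition \ref{semi} lists all the constraints on an error curve.

\begin{theorem}\label{main}
For a function $f:\R\to[0,\infty)$ the following are equivalent:
\begin{enumerate}
\item $f=\CE_u$ for some signal $u$ without message;
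\item $f=\NCE_u$ for some signal $u$ without message;
\item $f$ is upper semicontinuous, $f(0)=0$, and $f(\la)\to0$ as $|\la|\to\infty$.
\end{enumerate}
For every $\eps>0$, the signals in (1) and (2) can be chosen with $|\dot u|^2\le\max f+\eps$. If $f$ has compact support in $\R\setminus\{0\}$, they can moreover be chosen in $\calH$.
\end{theorem}

The bound on the drift is optimal up to $\eps$, since $e_u\le\sup|\dot u|^2$.

\begin{proof}
By Proposition \ref{semi}, only the construction is needed. Assume (3), with $f\not\equiv0$, and let $e$ be one of the two errors. Fix $0<\delta\le1/64$.

\smallskip
\emph{Step 1: a block of cells.} Let $\La$ and $K$ be as in Section \ref{S-Bas}, let $B>0$, and consider a time interval of length $\ell\le1$. Put
$$
N=\lceil R^2B/\delta\rceil,\qquad T=(1-\delta)\ell/N,\qquad A^2=B/\ell,
$$
and let $k_0\ge k_*$ be the smallest integer such that
\begin{equation}\label{k0}
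C_02^{-k_0}\le\frac{\delta\ell}{2N},\qquad N\exp(-2k_0^4+7k_0^3)\le\delta B .
\end{equation}
A \emph{block} begins with an empty slot of length $\delta\ell/2$, which produces $a=\Phi(\xi)$. It continues with $N$ consecutive cells, all using this value of $a$. It fits in the given interval, and its drift is bounded by $\delta\vee A$.

Let $e_a$ be the total error of the $N$ cells for fixed $a$. We have $NA^2T=(1-\delta)B$ and $\kappa\le2\delta$. By Theorem \ref{cell} and addition, $e_a$ vanishes outside $K_a$, its restriction to $K_a$ is continuous, and
\begin{equation}\label{ea}
(1-3\delta)B\le e_a\le B\quad\text{on }K_a .
\end{equation}
By mixing, the error of the block is $\int_0^1e_a\,da$.

\smallskip
\emph{Step 2: one approximation.} Let $g$ satisfy (3) and $0\le g\le B$. The set $\{g\ge\delta B\}$ is compact and does not contain $0$. Choose $\La$ containing it, and use the block associated with the compact set
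$$
K=\{(\la,a):\ \delta\le a\le g(\la)/B\}.
$$
The set of $a$ for which $\la\in K_a$ has measure $(g(\la)/B-\delta)^+$. Hence the remainder $\tilde g=g-\int_0^1e_a\,da$ equals
$$
\tilde g(\la)=\min\big(g(\la),\delta B\big)+\int_0^11_{K_a}(\la)\big(B-e_a(\la)\big)\,da .
$$
For each $a$, the integrand is a non-negative continuous function on a closed set, extended by zero. It is therefore upper semicontinuous, and so is $\tilde g$, by Fatou's lemma. By (\ref{ea}),
$$
0\le\tilde g\le\min(g,4\delta B).
$$
Thus $\tilde g$ satisfies (3) again.

\smallskip
\emph{Step 3: iteration.} Put
\begin{equation}\label{iter}
B_i=(4\delta)^iB_0,\qquad\ell_0=1-\sqrt\delta,\qquad\ell_i=\frac{\sqrt\delta}{2i^2}\quad(i\ge1),
\end{equation}
with $B_0=\max f$. Note that $\sum_i\ell_i<1$. Starting from $f_0=f$, apply Step 2 to $f_i$, with the bound $B_i$, on disjoint intervals of lengths $\ell_i$, and set $f_{i+1}=\tilde f_i$. The sum $u$ of the blocks has the error
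$$
\sum_{i\ge0}(f_i-f_{i+1})=f .
$$
For $i\ge1$ we have $B_i/\ell_i\le B_0$. Hence $|\dot u|^2\le\max\big(\delta^2,B_0/(1-\sqrt\delta)\big)$, which is at most $B_0+\eps$ for small $\delta$.

\smallskip
\emph{Step 4: regularity.} If $f$ has compact support in $\R\setminus\{0\}$, take this support as $\La$ in every block. Then $k_*$ is fixed and $N$ is bounded. Let $k_i$ and $A_i$ be the values of $k_0$ and $A$ in block $i$.

The second condition in (\ref{k0}) forces $k_i\ge c\,i^{1/4}$ for large $i$, with $c>0$. The first condition only requires $k_0\ge2\log_2i+O(1)$. By minimality, $k_i-1$ violates the second condition when $i$ is large. This gives $B_i\le\exp(-2k_i^4+O(k_i^3))$. Since $1/\ell_i\le2^{k_i}$, we get
$$
A_i\le\exp\big(-k_i^4+O(k_i^3)\big).
$$
For each $s<1$ the H\"older constants in Lemma \ref{holder} are thus bounded in $i$, and $u\in\calH$.
\end{proof}

\begin{corollary}\label{entropy}
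Let $\phi:\R\to(0,\infty)$. There is a bounded signal without message such that
$$
E|u|_H^2=\phi(0)\quad\text{and}\quad\theta_u(\la)=\tfrac12\la^2\phi(\la)\ \text{ for all }\la
$$
if and only if $\phi$ is lower semicontinuous and $\phi\le\phi(0)=\lim_{|\la|\to\infty}\phi(\la)$.
\end{corollary}

\begin{proof}
The necessity follows from Theorem \ref{known}(2) and Proposition \ref{semi}. Conversely, the conditions imply $\inf\phi>0$, so $f=\phi(0)-\phi$ satisfies $\max f<\phi(0)$. The preceding proof gives a signal with $\CE_u=f$ and energy less than $\phi(0)$, and it leaves a time interval unused. A constant drift on that interval raises the energy to $\phi(0)$ and does not change the error.
\end{proof}

In particular the entropy need not be monotone, convex or continuous on any interval. This should be compared with the convexity criterion of \cite[Theorem 10]{U11}.

\section{\bf Applications to information theory}\label{S-Info}

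\subsection{Prescribing the mutual information}

For a signal independent of the noise, $I_u$ is an increasing concave function of $\la^2$. For an adapted signal we have instead the following.

\begin{theorem}\label{info}
Let $\La\subset\R\setminus\{0\}$ be compact and non-empty, and let $\phi:\La\to(0,\infty)$ be bounded. There is a signal with
$$
I_u(\la)=\tfrac12\la^2\phi(\la)\quad\text{for all }\la\in\La
$$
if and only if $\phi$ is lower semicontinuous. For every $\eps>0$ it can be chosen in $\calH$, with $|\dot u|^2\le\sup\phi+\eps$, the message being a sequence of independent fair signs.
\end{theorem}

\begin{proof}
The necessity is part of Proposition \ref{semi}. For the converse put $B_0=\sup\phi$ and take $0<\delta\le\min(1/64,\min\phi/B_0)$.

Let $g$ be lower semicontinuous on $\La$, with $\delta B\le g\le B$. Form a block as in Step 1 above, using cells with independent messages and the compact set
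$$
K=\{(\la,a)\in\La\times[0,1]:\ g(\la)\le(a+\delta)B\}.
$$
Let $\frac12\la^2J_a(\la)$ be the total information of its cells for fixed $a$. By Theorem \ref{cell} and (\ref{k0}),
$$
0\le J_a\le\delta B/2\ \text{ on }K_a,\qquad(1-3\delta)B\le J_a\le B\ \text{ on }\La\setminus K_a,
$$
and both restrictions are continuous. The set of $a$ for which $\la\notin K_a$ has measure $g(\la)/B-\delta$. Therefore
$$
\tilde g:=g-\int_0^1J_a\,da=\delta B+\int_0^1\Big(1_{\La\setminus K_a}(B-J_a)-1_{K_a}J_a\Big)\,da .
$$
The function $1_{\La\setminus K_a}(B-J_a)$ is lower semicontinuous on $\La$, and $1_{K_a}J_a$ is upper semicontinuous. By Fatou's lemma $\tilde g$ is lower semicontinuous. Moreover $\delta B/2\le\tilde g\le4\delta B$. So $\tilde g$ satisfies the hypotheses made on $g$, with $4\delta B$ in place of $B$.

We iterate from $g=\phi$ with the parameters (\ref{iter}). Addition and mixing give $2I_u/\la^2=\phi$ on $\La$. The bound on the drift and the H\"older estimates are those of Steps 3 and 4.
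\end{proof}

\begin{remark}
For bounded signals the positivity of $\phi$ cannot simply be omitted. Indeed $I_u(\la)=0$ means that $E[F(m)\exp(\sqrt{-1}\,\langle l,U_\la\rangle)]=0$ for all bounded centered $F$ and all continuous linear forms $l$. These expectations are entire functions of $\la$. Hence the zero set of $I_u$ is discrete or equal to $\R$.
\end{remark}

\subsection{Signals with one Sobolev derivative}

We use the following dimension-free inequality of Ambrosio, Bru\`e and Trevisan \cite[Theorem 4.1; see also Propositions 2.3 and 3.3]{ABT}. For every polynomial $f$ on $\R^n$ there is a Borel function $g:\R^n\to[0,\infty]$ such that
\begin{equation}\label{abt}
|f(x)-f(x')|\le|x-x'|\,\big(g(x)+g(x')\big),\qquad\|g\|_{L^2}\le C\big(\|f\|_{L^2}+\|\nabla f\|_{L^2}\big).
\end{equation}
The first inequality holds whenever $g(x)$ and $g(x')$ are finite, and the norms refer to the standard Gaussian measure. Invertibility under additional integrability conditions on the resolvent or on $\nabla u$ was proved in \cite{UZ}.

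\begin{theorem}\label{sobolev}
Let $u$ be a signal with $|\dot u|\le1$ which belongs to $L^2(\nu;\DD_{2,1}(H))$.
\begin{enumerate}
\item For every $\la$, the process $W$ is adapted to the completed filtration generated by $m$ and $U_\la$. Hence $I_u(\la)=\frac{\la^2}2\CE_u(\la)$, and $G_u=\R$ if there is no message.
\item For all $F\in L^2(\gamma)$ and $t\in[0,1]$, the map $\la\mapsto E[F\mid\calU_\la(t)]$ is continuous in $L^2(\gamma)$.
\item As $h=|\la-\la'|\to0$, uniformly for $\la,\la'$ in bounded sets, each of
$$
d\big((U_\la,m),(U_{\la'},m)\big),\qquad|e_u(\la)-e_u(\la')|,\qquad|I_u(\la)-I_u(\la')|
$$
is $o\big(1/\log(1/h)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the signals whose drift is a step function of $t$, a simple function of $m$, and a polynomial in finitely many earlier increments of $W$. By the chaos expansion, they are dense among the adapted elements of $L^2(\nu;\DD_{2,1}(H))$. Write $u=\sum_nu^n$ with such signals and summable norms. Apply (\ref{abt}) to each polynomial, written in terms of the noises of disjoint intervals, and let $G_t(w,m)$ be the sum over $n$ of the resulting functions. Set $G_t=\infty$ on the negligible set where $\sum_n\dot u^n_t$ does not converge to $\dot u_t$. Then
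$$
\Gamma=\int_0^1G_t^2\,dt\in L^1(\gamma).
$$
We omit $m$ from the notation. If $\Gamma(w)$ and $\Gamma(w')$ are finite and $v=w'-w\in H$, Bessel's inequality gives, for almost every $t$,
\begin{equation}\label{lip}
|\dot u_t(w)-\dot u_t(w')|^2\le2\big(G_t(w)^2+G_t(w')^2\big)\int_0^t|\dot v_s|^2ds .
\end{equation}

Let $|\la|,|\la'|\le R$, where $R\ge1$. Suppose that $U_\la(w)=U_{\la'}(w')$ on $[0,\tau]$. On this interval
$$
\dot v=(\la-\la')\dot u(w)+\la'\big(\dot u(w)-\dot u(w')\big).
$$
By (\ref{lip}) and Gronwall's lemma,
\begin{equation}\label{gron}
\int_0^\tau|\dot v_s|^2ds\le2h^2\exp\big(4R^2(\Gamma(w)+\Gamma(w'))\big).
\end{equation}

Taking $\la=\la'$, we see that $(w,m)\mapsto(U_\la,m)$ is injective on $\{\Gamma<\infty\}$. By the Lusin--Souslin theorem, $W=V_\la(U_\la,m)$ almost surely for a Borel map $V_\la$. Under the equivalent Girsanov measure $Q$, the process $U_\la$ is a Brownian motion for $(\calF_t\otimes\calM)$. Therefore
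$$
W_t=E_Q[W_t\mid U_\la,m]=E_Q[W_t\mid\calU_\la(t),m].
$$
Together with Theorem \ref{known}, this proves (1).

Now let $0<h<1/4$. The laws of $(U_\la,m)$ and $(U_{\la'},m)$ are equivalent. Hence $X=V_{\la'}(U_\la,m)$ is adapted and $U_{\la'}(X)=U_\la(W)$ almost surely. In particular $v=X-W$ is a bounded signal. To control its law we stop it: put
$$
\tau=\inf\Big\{t:\int_0^t|\dot v_s|^2ds\ge h\Big\}\wedge1,\qquad W'=W+v(\cdot\wedge\tau).
$$
By (\ref{pinsker}), the law of $(W',m)$ is within $\sqrt h/2$ of $\gamma$. Let
$$
L=\frac{\log(1/h)}{16R^2},\qquad\Omega=\{\Gamma(W)\le L,\ \Gamma(W')\le L\}.
$$
Then $\gamma(\Omega^c)\le2\gamma(\Gamma>L)+\sqrt h/2$. We have $U_{\la'}(W')=U_\la(W)$ on $[0,\tau]$. On $\Omega$, inequality (\ref{gron}) thus gives $\int_0^\tau|\dot v|^2\le2h^{3/2}<h$, which forces $\tau=1$. Using (\ref{lip}) once more, we obtain on $\Omega$
\begin{equation}\label{couple}
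U_{\la'}(W')=U_\la(W),\qquad|W'-W|_H^2\le h,\qquad|u(W')-u(W)|_H^2\le8Lh^{3/2}\le h .
\end{equation}

The total variation distance in (3) is consequently at most $2\gamma(\Gamma>L)+\sqrt h$. Next apply to $U_\la$ the estimator which is optimal for $U_{\la'}$. It is bounded by $1$, so (\ref{couple}) gives
$$
e_u(\la)\le e_u(\la')+8\gamma(\Gamma>L)+8\sqrt h .
$$
The roles of $\la$ and $\la'$ can be exchanged. Since $\Gamma$ is integrable, $\gamma(\Gamma>L)=o(1/L)$. With (1), this proves (3).

Finally let $F$ be bounded and Lipschitz in $w$, uniformly in $m$. The same comparison of estimators shows that $\|F-\Pi^t_\la F\|$ is continuous in $\la$. By (\ref{proj}), so is $\Pi^t_\la F$. Such functions $F$ are dense in $L^2(\gamma)$, and (2) follows.
\end{proof}

\subsection{Optimality of the logarithmic modulus}

The next result shows in particular that Sobolev regularity alone does not give the differentiability of the mutual information.

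\begin{theorem}\label{sharp}
Let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(h)\log(1/h)\to0$ as $h\to0$. There is a signal satisfying the hypotheses of Theorem \ref{sobolev} such that
$$
\limsup_{h\downarrow0}\frac{|I_u(1+h)-I_u(1)|}{\omega(h)}=\infty .
$$
\end{theorem}

\begin{proof}
We first build a signal living on an interval of length $3T\le1$. Let $n$ be large. Use a slot $0$ of length $T$, slots $1,\dots,n$ of length $T/n$, and a slot $n+1$ of length $T$. Put
$$
h_n=2^{-n/2},\qquad\la_n=1+h_n,\qquad\eps=\tfrac12\sqrt{T/n},\qquad\psi(x)=\dist(x,2\Z),
$$
$$
D_j=\frac{\eps}{100}(2\la_n)^{j-n},\qquad\alpha=\frac{D_1}{2h_n}\le\frac{\eps}{100}2^{-n/2}.
$$
Define $r$ by $P(\xi_0\ge r)=T/n$, and let $\vartheta=1\wedge(1+r(\xi_0-r))^+$. For large $n$ we have $1\le r^2\le n$ and $P(\vartheta>0)\le CT/n$. Let $m$ be a fair sign. Put $\zeta_1=\xi_1+\alpha m$ and $\zeta_j=\xi_j$ for $2\le j\le n$, and send
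$$
x_0=0,\quad x_1=\alpha m,\quad x_{j+1}=2\eps\vartheta\,\psi(\zeta_j/\eps)\ \ (1\le j<n),\quad x_{n+1}=\sqrt T\,\vartheta\,\psi(\zeta_n/\eps).
$$
Then $|\dot u|\le1$ and $E|u|_H^2\le C/n$. Also $\|\nabla u\|_2^2\le(8n+r^2)1_{\{\vartheta>0\}}$ almost surely, so $E\|\nabla u\|_2^2\le CT$.

At $\la=1$ the variables $\vartheta$ and $\zeta_1=y_1$ are observed. By recursion, every $x_j$ with $j\ge2$ is known before its slot. Hence $\CE(1)\le\alpha^2\le2^{-n}$.

At $\la=\la_n$, condition on a value $\xi_0\ge r$, so that $\vartheta=1$. Replace $m$ by $-m$, and shift the noise so that the observation is unchanged. That is, define recursively $\xi'_j=\xi_j-\la_n(x'_j-x_j)$, where primes denote quantities computed from $(\xi',-m)$. This is an adapted shift. We have $|\zeta'_1-\zeta_1|=2h_n\alpha=D_1$, and by induction
$$
|\zeta'_j-\zeta_j|\le D_j\quad(j\le n),\qquad|x'_{n+1}-x_{n+1}|\le\sqrt T/100 .
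$$
The slope of $\psi$ is $\pm1$ between consecutive integers. So all these inequalities are equalities if $\dist(\zeta_j,\eps\Z)\ge D_j$ for every $j\le n$. By (\ref{lattice}), this event has probability at least $0.92$. The squared norm of the shift is at most
$$
(2\la_n\alpha)^2+\sum_jD_j^2+\la_n^2T/10^4\le10^{-3}.
$$
By (\ref{pinsker}), the laws of $(W',-m)$ and $(W,m)$ are at distance at most $0.02$. On the event above, any function of the common observation is at distance at least $\sqrt T/200$ from one of $x_{n+1}$ and $x'_{n+1}$. Hence any estimator misses $x_{n+1}$ by at least $\sqrt T/200$ with conditional probability at least $0.45$. Integrating over $\xi_0\ge r$, we get $\CE(\la_n)\ge10^{-5}T^2/n$. By Theorem \ref{sobolev}(1), for large $n$,
\begin{equation}\label{jump}
I(1+h_n)-I(1)\ge10^{-6}T^2/n,\qquad\sup_{[1,2]}I\le C/n .
\end{equation}

Now take disjoint intervals of lengths $3T_i=2^{-i}$, $i\ge1$, and independent messages. Let $I_i$ be the information of the above signal with parameters $T_i$ and $n_i$, and put $\rho_i=10^{-6}T_i^2/n_i$. Since $n\,\omega(h_n)\to0$, we can choose increasing $n_i$ so large that (\ref{jump}) holds and
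$$
\rho_i\ge i\,\omega(h_{n_i}),\qquad\sup_{[1,2]}I_i\le2^{-i-2}\rho_j\quad\text{for all }j<i .
$$
We decide successively which signals to keep. Let $S$ be the total information of those kept before the $i$-th. We keep the $i$-th if and only if $|S(1+h_{n_i})-S(1)|<\rho_i/2$. In both cases the resulting increment between $1$ and $1+h_{n_i}$ has absolute value at least $\rho_i/2$. The later signals change it by at most $\rho_i/4$. The sum $u$ of the signals kept satisfies $|\dot u|\le1$ and $E\|\nabla u\|_2^2\le C\sum_iT_i<\infty$, and
$$
|I_u(1+h_{n_i})-I_u(1)|\ge\tfrac i4\,\omega(h_{n_i})\qquad\text{for all }i .
$$
This proves the theorem.
\end{proof}

\end{document}
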